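# The optimal worst-case convergence factor of generalized Hermitian and skew-Hermitian splitting iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-parameter generalized Hermitian and skew-Hermitian splitting (TGHSS) method solves $(G+K+S)x=b$ by working alternately with $G$ and $S+K$. We find the best worst-case convergence factor $r$ of all methods that alternate between these two matrices, when it is known only that $0\preceq G\preceq LI$, $K\succeq\nu I\succeq0$, $G+K\succeq\mu I\succ0$ and $S^*=-S$. A Toeplitz construction gives a lower bound, and an explicit long recurrence meets it within a factor of 4 at every step. If $\nu<\mu<\nu+L$, no Krylov method with a fixed TGHSS preconditioner attains $r$, and the best stationary $m$-step method with real coefficients misses it by $\exp(-\Theta(\sqrt m))$.

**Keywords:** GHSS; TGHSS; lower bound; optimal convergence factor; multistep method.

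**2010 AMS Subject Classification:** 65F10; 65Y20; 41A20

## 1. Introduction

We are concerned with the linear system
$$Ax=b,\qquad A=G+K+S,\tag{1}$$
where $G$ and $K$ are Hermitian positive semidefinite, $H=G+K$ is positive definite and $S$ is skew-Hermitian. The HSS method of Bai, Golub and Ng [2] alternates between shifted systems with $H$ and $S$. Benzi [3] moved $K$ to the second system and obtained the GHSS method. Aghazadeh, Salkuyeh and Bastani [1] gave each half-step its own shift. They proved that the resulting TGHSS method converges for suitable shifts when $G$ or $K$ is definite, and minimized a bound on its spectral radius over one shift at a time.

Sharp rates are now known for related methods. Briceño-Arias and Roldán [4] and Briceño-Arias, Roldán and Taylor [5] optimized Peaceman–Rachford methods with two step sizes. As in [1], their rates depend on constants of the two summands separately. Chen and Wei [6] reached the order of the HSS rate with an explicit Hermitian part. For minimization problems, which correspond to $S=0$, Kovalev et al. [9] obtained square-root complexity when only the sum is strongly convex.

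The smallest eigenvalue of $H$ can be much larger than the sum of those of $G$ and $K$. This happens, for example, when $G$ is a periodic diffusion operator and $K$ is a reaction term that vanishes on part of the domain. Both are then singular, and the convergence theorem of [1] does not apply.

In this study we determine how far TGHSS can be improved when this eigenvalue is taken into account. We allow every method built from alternate operations with $G$ and $S+K$, and take the worst case over all dimensions, with no upper bound on $\|K\|$ or $\|S\|$. We find the exact optimal factor and an iteration that attains it. Except in two boundary cases, neither a stationary finite recurrence nor full GMRES with a fixed TGHSS preconditioner attains it.

Several tools come from earlier work. Tridiagonal worst cases are classical [11], and chains were split into blocks to defeat resolvents by Woodworth and Srebro [14]. Algorithm design by control-theoretic methods, including positive real interpolation, is developed in [10, 15]. Our rational approximation arguments follow Newman [12].

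We write $\operatorname{Re}X=(X+X^*)/2$, $M=S+K$, $x_*=A^{-1}b$ and $\|x\|_H=(x^*Hx)^{1/2}$. Other norms and distances are Euclidean. The largest and smallest eigenvalues of a Hermitian matrix $X$ are $\lambda_1(X)$ and $\lambda_n(X)$, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,d\theta$.

Section 2 contains the lower bound, the optimal iteration and the comparison with other methods. Section 3 works out the case of two semidefinite parts, and Section 4 concludes.

## 2. Description and optimality of the method

### 2.1 A brief description of TGHSS and its variants

The TGHSS iteration is
$$\begin{cases}(\alpha I+G)x_{k+\frac12}=(\alpha I-M)x_k+b,\\ (\beta I+M)x_{k+1}=(\beta I-G)x_{k+\frac12}+b,\end{cases}$$
and its preconditioner is $P_{\alpha,\beta}=(\alpha I+G)(\beta I+M)/(\alpha+\beta)$.

Let $\mathcal K(X,\mathcal V)$ be the smallest $X$-invariant subspace containing $\mathcal V$, and put
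$$\mathcal V_0=\mathcal K(M,\operatorname{span}\{b\}),\qquad \mathcal V_{k+1}=\mathcal K(M,\mathcal K(G,\mathcal V_k)).$$
With zero initial guess, the $k$th TGHSS iterate lies in $\mathcal V_k$. This remains true with varying or adaptive parameters, with GMRES acceleration, and with unpreconditioned inner Krylov solvers. Methods that use $K$, $S$ or $M^*$ separately, or use incomplete factorizations, are not covered.

Fix $L>0$, $\mu>0$ and $0\le\nu\le\mu\le\nu+L$. Let $\mathcal C$ be the class of triples $(G,K,S)$, of any order, with
$$0\preceq G\preceq LI,\qquad K\succeq\nu I,\qquad G+K\succeq\mu I,\qquad S^*=-S.$$
Moving $\lambda_n(G)I$ from $G$ to $K$ changes neither $A$ nor $\mathcal V_k$. So every splitting (1) with nonscalar $G$ is included, with
$$L=\lambda_1(G)-\lambda_n(G),\qquad \nu=\lambda_n(G)+\lambda_n(K),\qquad\mu=\lambda_n(H).$$
The restrictions $\nu\le\mu\le\nu+L$ are then Weyl's inequalities.

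Set $\gamma=\mu-\nu$, $\psi(g)=\max\{\nu,\mu-g\}$ and $g_\theta=L\sin^2(\theta/2)$. The optimal factor $r$ is defined, through a number $\delta_*>0$, by
$$\boxed{\ \Big\langle\frac{\max\{\mu,\ \nu+g_\theta\}}{\delta_*+g_\theta}\Big\rangle=1,\qquad r=\frac{\sqrt{L+\delta_*}-\sqrt{\delta_*}}{\sqrt{L+\delta_*}+\sqrt{\delta_*}}.\ }\tag{2}$$

With each $\rho\in(0,1)$ we associate
$$q=\frac{1-\rho}{1+\rho},\qquad \delta=\frac{L(1-\rho)^2}{4\rho},\qquad s=\frac{\delta}{q}=q(L+\delta)=\frac{qL}{1-q^2}.$$
Thus $\rho=r$ corresponds to $\delta=\delta_*$, and the Poisson kernel is
$$\Pi_\rho(\theta)=\frac{1-\rho^2}{|e^{i\theta}-\rho|^2}=\frac{s}{\delta+g_\theta}\ge q.\tag{3}$$
Define
$$\phi(z)=\Big\langle\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\psi(g_\theta)\Big\rangle=\sum_{j\ge0}\phi_jz^j,\qquad a(z)=\phi(z)-\frac{L(1-z)^2}{4z}.$$
The $\phi_j$ are real and $O(j^{-2})$. Hence $\phi$ is continuous on the closed unit disc, $\operatorname{Re}\phi(e^{i\theta})=\psi(g_\theta)$, and $\operatorname{Re}a(e^{i\theta})=g_\theta+\psi(g_\theta)\ge\mu$.

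**Lemma 2.1.** *Equation (2) has a unique solution, and $\mu/3\le\delta_*\le\mu$. On $(0,1)$, $a(\rho)$ has the sign of $\rho-r$. Moreover,*
$$0<(1-r^2)\,r\,a'(r)\le\mu(1+r)^2.$$

*Proof.* By (3),
$$a(\rho)=\langle\Pi_\rho\psi(g_\theta)\rangle-\delta=s\Big(\Big\langle\frac{g_\theta+\psi(g_\theta)}{g_\theta+\delta}\Big\rangle-1\Big).\tag{4}$$
The last mean is the one in (2). It decreases strictly in $\delta$, and $\delta$ decreases strictly in $\rho$. At $\delta=\mu$ we have $a(\rho)\le0$, since $\psi\le\mu$.

Next put $\tau=\delta/(\delta+g_\theta)=q\Pi_\rho\in[0,1]$. Then
$$\psi(g_\theta)\ge\tau(\mu-g_\theta)=(\mu+\delta)\tau-\delta,\qquad\langle\Pi_\rho\tau\rangle=\frac{1+\rho^2}{(1+\rho)^2}\ge\frac12.$$
So $a(\rho)\ge(\mu-3\delta)/2$, which proves the first two assertions.

Finally, $\rho\,d\delta/d\rho=-s$, so (4) gives
$$ra'(r)=s\Big\langle\Pi_r\frac{g_\theta+\psi(g_\theta)}{g_\theta+\delta_*}\Big\rangle\le\frac{s\mu}{\delta_*}=\mu\frac{1+r}{1-r}.\qquad∎$$

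### 2.2 The lower bound

**Theorem 2.2.** *For every $k\ge0$,*
$$\sup_{(G,K,S)\in\mathcal C,\ b\ne0}\frac{\operatorname{dist}(x_*,\mathcal V_k)}{\|x_*\|_H}\ge\frac{r^{k+1}}{(1+r)\sqrt\mu}.$$
*This holds even if the supremum is restricted to real data.*

*Proof.* We first solve an infinite model problem. On $\ell^2(\mathbb Z)$ let
$$(\hat Gy)_j=\tfrac L4(2y_j-y_{j-1}-y_{j+1}),\qquad(\hat My)_j=\sum_{l\ge0}\phi_ly_{j+l}.$$
Then $\hat M$ is upper triangular and $\operatorname{Re}\hat M\succeq\nu I$. The operator $\hat A=\hat G+\hat M$ has symbol $a$, so $\operatorname{Re}\hat A\succeq\mu I$.

Since $\operatorname{Re}a>0$ on the unit circle, $za(z)$ has winding number one there. Its only zero in the disc is therefore the simple zero $r$. The solution of $\hat Ay=e_0$ satisfies
$$y_j=\frac1{2\pi i}\oint\frac{z^j\,dz}{za(z)}=\frac{r^j}{ra'(r)},\qquad j\ge0.$$
By Lemma 2.1,
$$\frac1{y_0}\sum_{j>k}y_j^2=\frac{r^{2k+2}}{(1-r^2)ra'(r)}\ge\frac{r^{2k+2}}{\mu(1+r)^2}.\tag{5}$$

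We now embed a section of this problem in a space where $G$ is diagonal. Let $n>k$, and let $\hat G_n,\hat M_n,\hat A_n$ be the sections with indices $-n,\dots,n$. Take an orthonormal basis $f_j,f_j'$ ($-n-1\le j\le n$) of $\mathbb R^{4n+4}$, and define $Gf_j=0$ and $Gf_j'=Lf_j'$. The vectors
$$\xi_j=\tfrac12(f_j+f_j'+f_{j-1}-f_{j-1}'),\qquad |j|\le n,$$
are orthonormal, and the matrix $W$ with these columns satisfies $W^TGW=\hat G_n$. For $\varepsilon,t>0$ put
$$M=W(\hat M_n+\varepsilon I)W^T+t(I-WW^T),\qquad K=\operatorname{Re}M,\qquad S=M-K,\qquad b=\xi_0.$$
Then $K\succeq\nu I$ for $t\ge\nu$. Since $W^THW\succeq(\mu+\varepsilon)I$, taking a Schur complement shows that $H\succeq\mu I$ for large $t$. For such $t$ the triple is in $\mathcal C$.

For $0\le l\le n$ let
$$\mathcal W_l=\operatorname{span}\big(\{f_j,f'_j:j<l\}\cup\{\xi_l\}\big).$$
This space contains $\xi_j$ for $j\le l$ and is orthogonal to $\xi_j$ for $j>l$. As $\hat M_n$ is upper triangular, $\mathcal W_l$ is $M$-invariant. For $l<n$ we also have
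$$\mathcal K(G,\mathcal W_l)\subset\operatorname{span}\{f_j,f_j':j\le l\}\subset\mathcal W_{l+1}.$$
By induction, $\mathcal V_k\subset\mathcal W_k$. Since $\|x_*\|_H^2=b^Tx_*$, it follows that
$$\frac{\operatorname{dist}(x_*,\mathcal V_k)^2}{\|x_*\|_H^2}\ge\frac{1}{\xi_0^Tx_*}\sum_{k<j\le n}(\xi_j^Tx_*)^2.\tag{6}$$

As $t\to\infty$, block elimination gives $x_*\to W(\hat A_n+\varepsilon I)^{-1}e_0$. Now let $\varepsilon\to0$ and then $n\to\infty$. Since $\hat A$ is bounded and coercive, Céa's lemma gives $\hat A_n^{-1}e_0\to y$ in $\ell^2$. So the right side of (6) tends to the left side of (5). ∎

### 2.3 An optimal iteration

We replace $G$ by an analytic function $F(w)$, affine in $G$, such that $M+F(w)$ has positive Hermitian part in the unit disc. A multiplier $h(w)$ combines the lower bounds on $K$ and $H$.

Let $h$ be analytic in the disc, with real Taylor coefficients and $0\le\operatorname{Re}h\le1$. Suppose that $\rho\in(0,1)$ satisfies
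$$\nu+(\gamma+\delta)h(\rho)-s\,h(0)=\delta.\tag{7}$$
Define the nonnegative numbers
$$c_1=\frac{\nu+\gamma h(\rho)}{qL},\qquad c_2=q\big(1-h(\rho)+qc_1\big),$$
and let
$$F(w)=\sum_{j\ge0}F_jw^j=-\nu I+h(w)(G-\gamma I)+c_1\frac{1-w}{1+w}(LI-G)+c_2\frac{1+w}{1-w}G.$$
The iteration is
$$(F_0+M)x_k=b-\sum_{j=1}^k\rho^jF_jx_{k-j},\qquad k=0,1,\dots.\tag{8}$$

**Lemma 2.3.** *For every triple in $\mathcal C$, $F_0$ is a multiple of $I$, $F(\rho)=G$, and $M+F(w)$ is nonsingular for $|w|<1$. The iterates (8) satisfy $x_k\in\mathcal V_k$. If $\delta\ge\mu/3$, then*
$$\|x_k-x_*\|\le\frac{4\rho^{k+1}}{(1+\rho)\sqrt\mu}\|x_*\|_H.\tag{9}$$

*Proof.* The definitions of $c_1$ and $c_2$ give $F(\rho)=G$. Dividing (7) by $s$ gives $c_1=c_2+h(0)$. Hence $F_0=(\sigma-\nu)I$, where
$$\sigma=c_2L+(L-\gamma)h(0)\ge q(L+\nu)$$
by Harnack's inequality $h(0)\ge qh(\rho)$. Moreover,
$$\operatorname{Re}(M+F(w))\succeq(1-\operatorname{Re}h(w))(K-\nu I)+\operatorname{Re}h(w)\,(H-\mu I)\succeq0.$$
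At $w=0$ the left side is at least $\sigma I$. By the minimum principle it is positive definite throughout the disc. Thus $\Psi(w)=(M+F(w))^{-1}=\sum_j\Psi_jw^j$ is analytic, with $\operatorname{Re}\Psi\succeq0$ and $\|\Psi_0\|\le1/\sigma$. Each $F_j$ is affine in $G$, so $x_k\in\mathcal V_k$ by induction.

By (8), $\sum_kx_kz^k=\Psi(\rho z)b/(1-z)$. Therefore $x_k=\sum_{j\le k}\rho^j\Psi_jb$, whereas $x_*=\Psi(\rho)b$. The Herglotz representation provides a positive semidefinite matrix measure $\Sigma$ on the unit circle with
$$\Psi_j=2\int\zeta^{-j}d\Sigma\quad(j\ge1),\qquad\operatorname{Re}\Psi(w)=\int\frac{1-|w|^2}{|\zeta-w|^2}\,d\Sigma.$$
For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$|v^*(x_*-x_k)|=2\rho^{k+1}\Big|\int\frac{\zeta^{-k}}{\zeta-\rho}\,v^*d\Sigma\,b\Big|\le2\rho^{k+1}\Big(\frac{b^*\operatorname{Re}\Psi(\rho)b}{\sigma(1-\rho^2)}\Big)^{1/2}.$$
Here $b^*\operatorname{Re}\Psi(\rho)b=\|x_*\|_H^2$. If $\delta\ge\mu/3$, then
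$$\frac{\sigma(1-\rho^2)}{(1+\rho)^2}=\sigma q\ge\frac{\delta(L+\nu)}{L+\delta}\ge\frac{\mu(L+\nu)}{3L+\mu}\ge\frac\mu4.\qquad∎$$

For an even function $\tau$ with values in $[0,1]$, we may take
$$h(w)=\Big\langle\frac{e^{i\theta}+w}{e^{i\theta}-w}\,\tau(\theta)\Big\rangle.$$
By (3), condition (7) then reads
$$\big\langle\Pi_\rho\,[\nu+\tau(\gamma-g_\theta)]\big\rangle=\delta.\tag{10}$$

**Theorem 2.4.** *Let $\theta_0=2\arcsin\sqrt{\gamma/L}$, $\rho=r$ and*
$$h(w)=\frac{\theta_0}\pi+\frac2\pi\sum_{j\ge1}\frac{\sin j\theta_0}{j}w^j.$$
*For every triple in $\mathcal C$, every $b$ and every $k\ge0$, iteration (8) gives $x_k\in\mathcal V_k$ with*
$$\|x_k-x_*\|\le\frac{4r^{k+1}}{(1+r)\sqrt\mu}\|x_*\|_H.$$

*Proof.* This $h$ corresponds to the indicator function $\tau$ of $[-\theta_0,\theta_0]$, for which $\nu+\tau(\gamma-g_\theta)=\psi(g_\theta)$. So (10) is the equation $a(r)=0$, and Lemmas 2.1 and 2.3 apply. ∎

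The bounds of Theorems 2.2 and 2.4 differ by a factor of 4. Step $k$ of (8) costs one product with $G$, one solve with a fixed shift of $S+K$, and $O(k)$ vector operations. Hence solves with $\alpha I+G$ are not needed for the optimal factor.

**Remark 1.** If $\mu=\nu$, the bound on $H$ is redundant, and the data are those used in [1]. Then $\delta_*=\nu$ and $s=\sqrt{\nu(L+\nu)}$. TGHSS with $\alpha=s+\nu$ and $\beta=s-\nu$ is GHSS for the splitting $H=(G+\nu I)+(K-\nu I)$. By the estimate of [2, 3], its spectral radius is at most $r$; such shifts are also used in [4]. So TGHSS is optimal for these data. Before normalization this choice has $\alpha-\beta=2\lambda_n(K)$, which for definite $K$ lies outside the range $\alpha-\beta\le\lambda_n(K)/2$ of [1].

### 2.4 Finite recurrences and Krylov acceleration

A *stationary $m$-step method* is a recurrence $\sum_{j=0}^mQ_jx_{k-j}=b$ with
$$Q(z)=\sum_{j=0}^m Q_jz^j=p_1(z)I+p_2(z)G+\big(p_3(z)I+p_4(z)G\big)M.$$
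The $p_i$ are real polynomials, which may depend on $L,\nu,\mu$. We require
$$(p_1,p_2,p_3,p_4)(1)=(0,1,1,0),\qquad p_1(0)p_4(0)=p_2(0)p_3(0).\tag{11}$$
These conditions say that $Q(1)=A$ and that $Q_0$ is an affine function of $G$ times an affine function of $M$. For example, TGHSS with extrapolation parameter $\omega$ is the one-step method $Q(z)=\omega^{-1}(1-z)P_{\alpha,\beta}+zA$.

A method has worst-case spectral radius at most $\rho$ if $Q(z)$ is nonsingular for all $|z|<1/\rho$ and all triples in $\mathcal C$. Let $r_m$ be the infimum of such $\rho$ over all $m$-step methods. GHSS shows that $r_m\le1$.

If $h$ is rational of degree $n$, multiply $M+F(\rho z)$ by its scalar denominator, normalized to equal one at $z=1$. By Lemma 2.3 the result is an $(n+2)$-step method, and
$$r_{n+2}\le\rho.\tag{12}$$

For $u,v\in\mathbb C$ and $g\in[0,L]$, put
$$D(u,v;g)=\psi(g)+\operatorname{Re}\big[(1-g/L)u+(g/L)v\big].$$
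For $\rho\in(0,1)$, call a pair of real rational functions $U,V$ *$\rho$-admissible* if they have no poles in $|w|\le1$,
$$U(\rho)=0,\qquad V(\rho)=L,\qquad U(0)=V(0),$$
and $D(U(w),V(w);g)\ge0$ for all $|w|\le1$ and $g\in[0,L]$.

**Lemma 2.5.** (i) *If $D=D(u,v;g)<0$, there are a triple in $\mathcal C$ with $G=\operatorname{diag}(0,L)$ and a unit vector $\xi$ such that $(M+\operatorname{diag}(u,v))\xi=0$ and $\|\xi\|_H^2=g+\psi(g)-D$.*

(ii) *If $r_m<\rho<1$, there is a $\rho$-admissible pair of degree at most $m$.*

*Proof.* (i) Take $\xi=(\sqrt{1-g/L},\sqrt{g/L})^T$ and
$$K=(\psi(g)-D)\xi\xi^*+t(I-\xi\xi^*).$$
Since $\xi^*K\xi>\nu$ and $\xi^*H\xi>\mu$, the bounds on $K$ and $H$ hold for large $t$. The vector $y=-(K+\operatorname{diag}(u,v))\xi$ satisfies $\operatorname{Re}\xi^*y=0$. Hence $S=y\xi^*-\xi y^*-(\xi^*y)\xi\xi^*$ is skew-Hermitian and $S\xi=y$.

(ii) Take a method with worst-case spectral radius at most $\rho'<\rho$, and put
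$$u=\frac{p_1}{p_3},\qquad v=\frac{p_1+Lp_2}{p_3+Lp_4}.$$
Consider scalar triples with $G\in\{0,L\}$ and $M$ large and positive. In $|z|<1/\rho'$, a common zero of a numerator and its denominator would make $Q$ vanish. Near a pole, $u$ or $v$ would take the value $-M$, which again makes $Q$ vanish. So the denominators have no zeros in this disc.

For $G=\operatorname{diag}(0,L)$ we have $Q=(p_3I+p_4G)(M+\operatorname{diag}(u,v))$. By (i), $D(u,v;g)\ge0$ in the disc. By (11), $U(w)=u(w/\rho)$ and $V(w)=v(w/\rho)$ form the required pair. ∎

The next lemma is a weak form of known estimates in rational approximation. We include a proof by Newman's method.

**Lemma 2.6.** *There is an absolute constant $C_0$ such that every real rational function $R$ of degree at most $n$, $n\ge1$, satisfies $\int_{-1}^1\big||y|-R(y)\big|\,dy\ge e^{-C_0\sqrt n}$.*

*Proof.* We may assume that the integral equals $\eta^3$, where $\eta=e^{-\lambda}$ and $\lambda>1$. Write the even part of $R$ as $R_e=N_1/N_2$, with even polynomials of degree at most $2n$, and set $N=N_1-yN_2$. Then
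$$B(y):=\frac{R_e(y)-y}{R_e(y)+y}=\frac{N(y)}{N(-y)}.$$
For each zero $\zeta$ of $N$,
$$\int_0^\infty\log^+\Big|\frac{y+\zeta}{y-\zeta}\Big|\frac{dy}y\le\int_0^\infty\log\Big|\frac{y+1}{y-1}\Big|\frac{dy}y=\frac{\pi^2}2.$$
Indeed, the first integrand vanishes if $\operatorname{Re}\zeta\le0$, and otherwise it does not decrease when $\zeta$ is replaced by $\operatorname{Re}\zeta$.

The subset of $[\eta,1]$ where $|R_e-y|>\eta y$ has $dy/y$-measure at most $\eta^{-3}\int_0^1|R_e-y|\,dy\le1$. On the rest of $[\eta,1]$ we have $|B|\le\eta$. Integrating $\log^+|1/B|$ gives $\lambda(\lambda-1)\le(2n+1)\pi^2/2$. ∎

**Lemma 2.7.** *Suppose that a $\rho$-admissible pair of degree at most $m$ exists. Then $\rho\ge r$. If $\nu<\mu<\nu+L$, then $\rho\ge r+e^{-C\sqrt m}$, where $C=C(L,\nu,\mu)$.*

*Proof.* Let $d(\theta)=D(U(e^{i\theta}),V(e^{i\theta});g_\theta)\ge0$. Since $g_\theta\Pi_\rho=s-\delta\Pi_\rho$, Poisson's formula gives
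$$\langle\Pi_\rho d\rangle=\phi(\rho)+U(\rho)+\frac sL(V-U)(0)-\frac\delta L(V-U)(\rho)=a(\rho).$$
Hence $\rho\ge r$.

For the second assertion we may assume $\rho\le(1+r)/2$. Then $\langle d\rangle\le a(\rho)/q\le C_1(\rho-r)$ with $C_1=C_1(L,\nu,\mu)$. Also $d(\theta)=\psi(g_\theta)-R(g_\theta)$ for a real rational $R$ of degree at most $2m+2$. Since $|dg_\theta/d\theta|\le L/2$,
$$\int_0^L|\psi-R|\,dg\le\frac{\pi L}2C_1(\rho-r).$$
Now $\psi(g)$ is $\frac12|g-\gamma|$ plus an affine function, and $0<\gamma<L$. Apply Lemma 2.6 on an interval centred at $\gamma$. ∎

**Theorem 2.8.** *If $\mu=\nu$ or $\mu=\nu+L$, then $r_2=r$. If $\nu<\mu<\nu+L$, there is $C=C(L,\nu,\mu)$ such that*
$$e^{-C\sqrt m}\le r_m-r\le Ce^{-\sqrt{m/2}},\qquad m\ge1.$$

*Proof.* The lower bounds follow from Lemmas 2.5 and 2.7. In the two boundary cases, the function $h$ of Theorem 2.4 is constant, so (12) gives $r_2\le r$.

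For the remaining upper bound we use Newman's lemma [12]: for $n\ge5$, the polynomial $N(y)=\prod_{j=0}^{n-1}(y+e^{-j/\sqrt n})$ satisfies $|N(-y)/N(y)|\le e^{-\sqrt n}$ on $[e^{-\sqrt n},1]$. Put
$$\tau=\frac{N(y)^2}{N(y)^2+N(-y)^2},\qquad y=\frac{\gamma-g_\theta}L.$$
Then $0\le\max\{y,0\}-y\tau\le e^{-\sqrt n}$. So the left side of (10) minus its right side lies between $a(\rho)-Le^{-\sqrt n}$ and $a(\rho)$. Since $a'(r)>0$, equation (10) has a solution $\rho=r+O(e^{-\sqrt n})$ for large $n$.

As a rational function of $e^{i\theta}$, $\tau$ has no poles on the unit circle and at most $2n$ outside it, counting infinity. Up to a constant, $h$ is twice the sum of the principal parts at the exterior poles. Thus $\deg h\le2n$, and (12) gives $r_{2n+2}\le r+O(e^{-\sqrt n})$. ∎

The convection-diffusion experiments of [1] use TGHSS as a preconditioner for full GMRES. With zero initial guess and exact inner solves, the iterates lie in the Krylov spaces of the next theorem.

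**Theorem 2.9.** *Let $\nu<\mu<\nu+L$, fix $\alpha>0$ and $\beta>-\nu$, and put*
$$P=(\alpha I+G)(\beta I+M),\qquad\mathcal U_k=\operatorname{span}\{(P^{-1}A)^jP^{-1}b:0\le j<k\}.$$
*There is $\tilde r=\tilde r(\alpha,\beta,L,\nu,\mu)>r$ such that, for all $k\ge1$,*
$$\sup_{(G,K,S)\in\mathcal C,\ b\ne0}\frac{\operatorname{dist}(x_*,\mathcal U_k)}{\|x_*\|_H}\ge\frac{\tilde r^{\,k}}{\sqrt{L+2\mu}}.$$

*Proof.* For $G=\operatorname{diag}(0,L)$ we have
$$A-tP=(I-t(\alpha I+G))\big(M+\operatorname{diag}(u(t),v(t))\big),$$
where
$$u(t)=\beta-\frac{\beta}{1-t\alpha},\qquad v(t)=\beta+\frac{L-\beta}{1-t(\alpha+L)}.$$
The pair $(u,v)$ equals $(0,L)$ at $t=0$ and $(\beta,\beta)$ at $t=\infty$. So $d(t)=\min_gD(u(t),v(t);g)$ is positive at both points. Let $\Lambda$ be the closure of the open set $\{d<0\}$. It is compact and contains the poles of $u$ and $v$, so it has nonempty interior. Let $\Omega$ be the component of its complement in the Riemann sphere that contains $\infty$.

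*Reduction to polynomials.* Suppose $-\mu<d(t)<0$. By Lemma 2.5(i), $t$ is an eigenvalue of $P^{-1}A$ for some triple, with a unit eigenvector $\xi$ satisfying $\|\xi\|_H^2\le L+2\mu$. Take a finite direct sum of such triples, and choose $x_*$ in the span of these eigenvectors. On this span $P^{-1}A$ is normal.

The errors of vectors in $\mathcal U_k$ are $p(P^{-1}A)x_*$, where $\deg p\le k$ and $p(0)=1$. For a normal matrix $N$, it is known [7, 8] that
$$\max_{\|x\|=1}\min_p\|p(N)x\|=\min_p\|p(N)\|.$$
The closure of $\{-\mu<d<0\}$ contains every point of $\partial\Lambda$ that is not a pole. Since $\partial\Lambda$ has no isolated points, it contains all of $\partial\Lambda$. So the supremum in the theorem is at least $(L+2\mu)^{-1/2}\min_p\max_\Lambda|p|$.

If $0\notin\Omega$, the maximum principle allows $\tilde r=1$. Otherwise let $\mathcal G$ be the Green function of $\Omega$ with pole at infinity. The Bernstein–Walsh inequality $|p(0)|\le e^{k\mathcal G(0)}\max_\Lambda|p|$ (see [13]) allows $\tilde r=e^{-\mathcal G(0)}$.

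*Comparison with $r$.* On $\Omega$, each function $D(u,v;g)$ is harmonic, nonnegative, and positive at infinity. Hence it is positive. The function
$$a_t(z)=u(t)+\phi(z)-(v(t)-u(t))\frac{(1-z)^2}{4z}$$
has real part $D(u,v;g_\theta)$ at $z=e^{i\theta}$. So for $t\in\Omega$, $za_t(z)$ has exactly one zero $Z(t)$ in the unit disc, and $Z$ is holomorphic. Since $Z(\infty)=0$, the maximum principle gives $|Z|\le e^{-\mathcal G}$. As $Z(0)=r$, we obtain $r\le\tilde r$.

*Strictness.* Suppose $r=\tilde r$. Then $|Z|=e^{-\mathcal G}$ on $\Omega$. The Green function tends to zero at all boundary points outside a polar set [13]. Hence, at infinitely many $t\in\partial\Omega$, we have $a_t(e^{i\theta})=0$ for some $\theta$.

For fixed $\theta$ this equation has finitely many solutions, because it is rational in $t$ and fails at $t=0$. So $g_\theta\notin\{0,\gamma,L\}$ at infinitely many of these points. There the nonnegative, piecewise affine function $D(u,v;\cdot)$ vanishes inside one of its two pieces, and therefore on that whole piece. Thus, for one of the functions $\ell(g)=\nu$ and $\ell(g)=\mu-g$, the equations
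$$\operatorname{Re}u(t)+\ell(0)=0,\qquad\operatorname{Re}v(t)+\ell(L)=0\tag{13}$$
have infinitely many common solutions.

Neither $u$ nor $v$ is constant. Indeed, $u\equiv0$ would force $\beta=0$ and $\ell(0)\ge\nu>0$, while $v\equiv L$ is excluded by $L+\ell(L)>0$. So both are Möbius maps, and the two equations (13) define the same circle on the sphere.

At $t=0$ the second left side in (13) is positive and the first is nonnegative. Hence both are positive on the side $\Delta$ of the circle containing $0$, and both are negative on the other side. Since $\ell\le\psi$, with equality at $\gamma$, it follows that $\Omega=\Delta$.

There is then a real Möbius map $\chi$ from the unit disc onto $\Omega$ with $\chi(0)=\infty$ and $\chi(r)=0$. For every $\rho\in(r,1)$, the functions $u(\chi(rw/\rho))$ and $v(\chi(rw/\rho))$ form a $\rho$-admissible pair of degree one. Letting $\rho\downarrow r$ contradicts Lemma 2.7. ∎

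## 3. An example: two semidefinite parts

We now evaluate the factors in the case left out of [1, Theorem 2.2], where $G$ and $K$ may both be singular.

**Theorem 3.1.** *Let $\nu=0$ and $\kappa=L/\mu\ge1$.*

(i) *Let $c_*\approx1.457$ be the positive root of $(1+c^2)\arctan c=c+\pi/2$. As $\kappa\to\infty$,*
$$r=1-\frac{2}{c_*\sqrt\kappa}+O(\kappa^{-1}).$$

(ii) *As $\kappa\to\infty$, $r_3\le1-2/\sqrt{3\kappa}+O(\kappa^{-1})$.*

(iii) *For all $\kappa\ge1$,*
$$\tfrac1{20}\kappa^{-2/3}\le1-r_1\le6\kappa^{-2/3}.$$
*In particular, TGHSS has worst-case spectral radius at least $1-6\kappa^{-2/3}$ for all real parameters, with or without extrapolation.*

*Proof.* (i) For the function $h$ of Theorem 2.4,
$$h(r)=\frac2\pi\arctan\Big(\frac1q\tan\frac{\theta_0}2\Big).$$
Put $c=\sqrt{\mu/\delta_*}\in[1,\sqrt3]$. Dividing (7) by $\delta_*$ gives
$$(1+c^2)\arctan c-c=\pi/2+O(\kappa^{-1}).$$
The left side has derivative $2c\arctan c>0$, so $c=c_*+O(\kappa^{-1})$. Now use (2).

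(ii) Take
$$h(w)=\frac{(1-\rho)(1+w)}{2(1-\rho w)}=\frac q{q+\zeta},\qquad\zeta=\frac{1-w}{1+w}.$$
Then $0\le\operatorname{Re}h\le1$, and (7) becomes $\delta(2+\rho)=\mu$. By continuity this has a solution, and $\delta=\frac\mu3(1+O(\kappa^{-1/2}))$. Apply (12).

(iii) Let $\epsilon=1/\kappa$, and let $U,V$ be a $\rho$-admissible pair of degree at most one. By Lemma 2.5 and $1-\rho\le2q$, the right inequality follows if $q\le3\epsilon^{2/3}$. To prove this we may assume $q>2\epsilon$.

Regard $U$ and $V$ as functions of $\zeta$. Then $U(q)=0$, $V(q)=L$ and $U(1)=V(1)=:B$. Taking $g=0,L,\mu$ gives, for $\operatorname{Re}\zeta\ge0$,
$$\operatorname{Re}U\ge-\mu,\qquad\operatorname{Re}V\ge0,\qquad(1-\epsilon)\operatorname{Re}U+\epsilon\operatorname{Re}V\ge0.\tag{14}$$
By Harnack's inequality, $B\ge qL$. Thus, for some $c>0$,
$$U=B'\frac{\zeta-q}{1+c\zeta},\qquad B'=\frac{B(1+c)}{1-q}.$$
From $U(0)\ge-\mu$ we get $B(1+c)q\le\mu$. Consequently $(1+c)q^2\le\epsilon$, $cq<1$ and $B<L/2$.

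Write $V=V_\infty+E/(\zeta+p)$, where $p,E>0$ and $V_\infty\ge0$. Both $V_\infty$ and $E/(1+p)$ are at most $B$, so
$$L/2\le V(q)-V(1)\le B/p.$$
Hence $p\le2B/L\le1$ and $E\le2B$. At $\zeta=it$ with $t^2=q/(2+2c)$,
$$\operatorname{Re}U=B'\frac{ct^2-q}{1+c^2t^2}\le-\frac{B'q}3,\qquad\operatorname{Re}V\le B+\frac{Ep}{t^2}\le\frac{9B\epsilon}{q^2}.$$
Since $(1-\epsilon)B'\ge B$, the last inequality in (14) gives $q^3\le27\epsilon^2$.

For the left inequality, scale so that $L=\kappa^{1/3}$ and $\mu=\kappa^{-2/3}$. Take $\alpha=\beta=1$ and $\omega=\frac12$. With $y=1-z$,
$$Q(z)=(I+yG)(M+f(G)),\qquad f(g)=\frac{y+g}{1+yg},$$
and
$$\operatorname{Re}f(g)=\frac{(1+g^2)\operatorname{Re}y+(1+|y|^2)g}{|1+yg|^2}.$$
Let $|z|^2\le1+\mu/9$. If $\operatorname{Re}y\ge0$, then $\operatorname{Re}f(g)\ge\eta g$ on $[0,L]$ for some $\eta\in(0,1]$. If $\operatorname{Re}y<0$, then $|\operatorname{Re}y|\le\mu/18$ and $|y|L\le1/3$, so $\operatorname{Re}f(g)\ge g/2-\mu/8$. In both cases $I+yG$ is nonsingular and $K+\operatorname{Re}f(G)\succ0$. Therefore
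$$r_1\le(1+\kappa^{-2/3}/9)^{-1/2}\le1-\kappa^{-2/3}/20.\qquad∎$$

For large $\kappa$, the optimal gap $1-r$ is about $1.372/\sqrt\kappa$. The three-step method of (ii) guarantees about $1.155/\sqrt\kappa$, or 84% of it.

## 4. Conclusion

On the class $\mathcal C$, the number $r$ in (2) is the exact worst-case factor of methods that alternate between $G$ and $S+K$. Iteration (8) meets the lower bound within a factor of 4 at every step. When $\lambda_n(H)$ adds no information, a suitably tuned TGHSS method already has this factor. When $\nu<\mu<\nu+L$, neither a stationary finite recurrence nor GMRES with a fixed TGHSS preconditioner does. For two semidefinite parts, the optimal iteration needs asymptotically of order $\kappa^{1/2}$ steps per digit in the worst case, while stationary TGHSS needs at least of order $\kappa^{2/3}$.

These are worst-case results in exact arithmetic. We have not determined the optimal factor when a bound on $\|K\|$ or $\|S\|$ is also given.
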